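# The proximity gap of LP decoding near its threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate maximum-likelihood certificate accepts a codeword whose cost is within a given proximity gap of the linear programming (LP) optimum. We ask how large the gap must be once LP decoding begins to fail, and how far the LP solution then lies from the transmitted codeword. We consider the binary symmetric channel and $(d_v,d_c)$-regular LDPC codes, $3\le d_v<d_c$, whose graphs are locally tree-like and expand by a factor above $d_v/2$, as random graphs do. When the crossover probability exceeds the LP threshold by a small $h$ and the block length is large, the distance per bit is of order $(\log(1/h))^{-1/\kappa}$, where $\kappa=1+\log(d_v-1)/\log(d_c-1)$. The gap per bit is of order $h$ times this quantity. The transition of LP decoding is therefore continuous, with a logarithmic onset. As a consequence, given a linear lower bound on the minimum distance, three linear programs recover the transmitted codeword with an exact maximum-likelihood certificate at noise levels strictly above the LP threshold.

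## I. Introduction

The linear programming (LP) decoder of Feldman, Wainwright and Karger [1] comes with a guarantee: an integral solution is a maximum-likelihood (ML) codeword. Goldenberg and Burshtein [2] relaxed this guarantee. Their *approximate ML certificate* (AMLC) accepts a codeword, found by any decoder, if its cost exceeds the LP optimum by at most a *proximity gap* $\delta$. For the transmitted codeword, a positive gap matters only when the LP decoder fails. To know what the AMLC can accept, one must therefore know how badly the LP decoder fails.

Most analyses of LP decoding concern the noise level at which failure begins. Lower bounds on this threshold follow from expansion [3] or girth [4], and upper bounds from explicit pseudocodewords [5]. Bazzi and Audah [6] showed, under conditions on the graph, that the threshold is not raised by adding all redundant checks or by a sublinear number of help bits.

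The closest work on the failed solution itself is that of Khajehnejad et al. [7]. They bound its $\ell_1$ distance from the transmitted codeword when most of the errors form a pattern that is correctable with a margin. Their bound is inversely proportional to the margin, so it does not decide whether the distance jumps at the threshold. They use it to improve provable decoding guarantees, and note that the true threshold might be unchanged.

Here we determine both the gap and the distance, up to constant factors, just above the true threshold $p_*$. The channel is the binary symmetric channel (BSC). The codes are $(d_v,d_c)$-regular with $3\le d_v<d_c$, and satisfy two conditions which hold for random regular graphs. Let $\mathbf c$ be the transmitted codeword, $\lambda$ the LP solution, and $\Delta$ the difference of their costs. For crossover probability $p_*+h$, with $h>0$ small and fixed and block length $N\to\infty$, we prove

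$$
\frac{\|\lambda-\mathbf c\|_1}{N}\asymp\Lambda(h),\qquad \frac{\Delta}{N}\asymp h\,\Lambda(h),
$$

where

$$
\Lambda(h)=\Big(\log\frac1h\Big)^{-1/\kappa},\qquad \kappa=1+\frac{\log(d_v-1)}{\log(d_c-1)}. \tag{1}
$$

The upper bound on the distance holds for every point of the LP polytope that costs no more than $\mathbf c$. Slightly above $p_*$, a single minimum-distance constraint therefore removes all these points, and this gives an exact ML certificate. Xu and Hassibi [8] also use a known minimum distance for certification, by the half-distance test. Our test passes the LP threshold with any linear distance bound, however small.

Several components of the proof are borrowed. The exchange of noise for a uniform shift of the costs is the LP excess technique of Bazzi, Ghazi and Urbanke [9]; see also the converse in [6]. Passing to an infinite tree is the objective method [10], and a similar use of regularization appears in [11]. Our messages are derivatives of min-sum messages for convex problems [12], and $\kappa$ is the growth exponent of the canonical completion [13]. The new step is to let density evolution run over the *size* of a pseudocodeword coordinate, rather than over iterations, and to match the resulting bound by a Peierls-type counting argument.

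Section II fixes the setting. Section III derives the two bounds and ends with the main theorems. Section IV discusses their consequences and limits, and Section V concludes. Supporting lemmas are proved in the appendices.

## II. Preliminaries

Consider a simple $(d_v,d_c)$-regular Tanner graph with $N$ variable nodes and $3\le d_v<d_c$. The neighbors of a variable $i$ and of a check $j$ are denoted $\mathcal N_i$ and $\mathcal N_j$. Two variables are *adjacent* if they share a check; connectivity and distance between variables refer to this relation. Put

$$
\ell=d_v-1,\qquad k=d_c-1,\qquad D=d_vk,
$$

so that $k^\kappa=k\ell$. Logarithms are natural and $z^+=\max(z,0)$. The letters $c,C$ denote positive constants which depend only on the degrees and may change from line to line. The relation $\asymp$ is equality up to such constants.

A sequence of these graphs with $N\to\infty$ is *good* if the following hold.

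- **(G1)** For each $r$, the fraction of variables whose radius-$r$ neighborhood contains a cycle tends to zero.
- **(G2)** For some fixed $\beta>d_v/2$ and $\sigma\in(0,1)$, every set $S$ of at most $\sigma N$ variables has at least $\beta|S|$ neighboring checks.

A uniformly random regular graph satisfies (G1) in probability. For any $\beta<d_v-1$ and a suitable $\sigma$, it has the expansion in (G2) with probability $1-o(1)$ [14, Chs. 3 and 8].

A codeword $\mathbf c$ is sent over a BSC with crossover probability $p<1/2$. We normalize the log-likelihood ratios, so that $\gamma_i=1$ if the received bit is $0$ and $\gamma_i=-1$ otherwise. The LP decoder returns a minimizer $\lambda$ of $\mathrm P(x)=\sum_i\gamma_ix_i$ over the polytope $\mathcal P$ of all $x\in[0,1]^N$ satisfying

$$
\sum_{i\in S}x_i-\sum_{i\in\mathcal N_j\setminus S}x_i\le|S|-1\qquad\text{for all } j \text{ and all } S\subseteq\mathcal N_j \text{ of odd size}. \tag{2}
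$$

It *succeeds* if $\mathbf c$ is the unique minimizer. Define

$$
\Delta=\mathrm P(\mathbf c)-\mathrm P(\lambda).
$$

The AMLC accepts $\mathbf c$ exactly when $\Delta\le\delta$. The coordinatewise reflection $x\mapsto|x-\mathbf c|$ preserves $\mathcal P$ [1], so all proofs assume $\mathbf c=\mathbf 0$. An event holds *with overwhelming probability* (w.o.p.) if its probability over the noise is $1-e^{-\Omega(N)}$ for fixed $p$.

The fundamental cone $\mathcal K$ consists of all $x\ge0$ satisfying (2) for $|S|=1$. It is closed under truncation, $x\mapsto\min(x,t)$. Let $\mathcal B=\mathcal K\cap[0,1]^N$. Since $2|S|/3\le|S|-1$ for $|S|\ge3$,

$$
\tfrac23\mathcal B\subseteq\mathcal P\subseteq\mathcal B. \tag{3}
$$

No check meets the support of a vector in $\mathcal K$ exactly once. By (G2), every nonzero vector in $\mathcal K$ thus has more than $\sigma N$ nonzero coordinates. In particular, the minimum distance exceeds $\sigma N$. We also need the following form of the property called asymptotic strength in [6].

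**Lemma 1.** Assume (G2) and let $a=(2\beta-d_v)/(d_vd_c)$. If $x\in\mathcal K$, $\|x\|_1=N$ and $t\ge1/\sigma$, then

$$
\sum_i(x_i-t)^+\le(\sigma t)^{-a}N. \tag{4}
$$

Moreover, the LP decoder corrects every pattern of at most $\sigma'N$ errors, where $\sigma'>0$ depends only on the degrees, $\beta$ and $\sigma$.

*Proof.* See Appendix A.

## III. The proximity gap near the threshold

For $|\theta|\le1$, introduce the shifted costs $g_i=\gamma_i-\theta$ and the value

$$
U_N(\theta)=\frac1N\max_{x\in\mathcal B}\big(-\langle g,x\rangle\big). \tag{5}
$$

This function is nonnegative, nondecreasing, convex and 1-Lipschitz in $\theta$. By (3),

$$
\tfrac23U_N(0)\le\Delta/N\le U_N(0). \tag{6}
$$

One received bit changes $U_N(\theta)$ by at most $2/N$. By McDiarmid's inequality, $U_N(\theta)$ is w.o.p. within any fixed tolerance of its mean.

The value $U_N$ measures the gap, and its derivative in $\theta$ is the weight per bit of a maximizer. We shall bound the value above and below in terms of the derivative, and then integrate.

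### A. Reduction to the infinite tree

For $x\ge0$, call $i\in\mathcal N_j$ *dominant* in $j$ if $x_i$ exceeds the sum of the other coordinates in $\mathcal N_j$. A check has at most one dominant variable. Let $r_j(x)$ be the amount of this excess, or zero if there is no dominant variable. For $0<\epsilon\le1/2$, replace (5) by the minimization over the unit cube of

$$
F(x)=\sum_i\Big(g_ix_i+\frac\epsilon2x_i^2\Big)+\frac1{2\epsilon}\sum_jr_j(x)^2. \tag{7}
$$

Set $\tau_j=r_j/\epsilon$. Let $f_{ji}=\tau_j$ if $i$ is dominant in $j$, and $f_{ji}=-\tau_j$ otherwise. Then

$$
\nabla_iF(x)=g_i+\epsilon x_i+\sum_{j\in\mathcal N_i}f_{ji}(x). \tag{8}
$$

We call $x$ *stationary at $i$* if $\nabla_iF(x)\le0$ whenever $x_i>0$, and $\nabla_iF(x)\ge0$ whenever $x_i<1$. Put $\nu_i=-x_i\nabla_iF(x)$.

Formula (8) also makes sense on the infinite $(d_v,d_c)$-regular tree with independent costs. Let $o$ be a variable of this tree.

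**Lemma 2.** On the tree, projected gradient descent from $\mathbf 0$, with a suitable fixed step, converges almost surely to a vector $x$ which is stationary everywhere. The limit

$$
u(p,\theta)=\lim_{N\to\infty}\mathrm E\,U_N(\theta)
$$

exists and is the same for all good sequences. As $\epsilon\to0$,

$$
\mathrm E\,\nu_o\to u(p,\theta),\qquad \mathrm E\,r_j(x)^2\to0,\qquad \mathrm E\,x_o\to\partial_\theta u(p,\theta),
$$

the last at every $|\theta|<1$ where the derivative exists.

*Proof.* See Appendix B.

Define $p_*=\sup\{p<1/2:u(p,0)=0\}$ and $W(\theta)=u(p_*,\theta)$. The next lemma, which follows the approach of [6], [9], identifies $p_*$ as the LP threshold.

**Lemma 3.** We have $0<p_*\le1/d_c$. On a good sequence, the LP decoder succeeds w.o.p. for $p<p_*$, and $\Delta=\Omega(N)$ w.o.p. for $p>p_*$. Also $W(0)=0$, and $W(\theta)>0$ for $\theta>0$. For sufficiently small $h>0$ and $|\theta|$,

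$$
u(p_*+h,0)\ge\tfrac12W(h),\qquad u(p_*+h,\theta)\le W(\theta+2h/p_*). \tag{9}
$$

*Proof.* See Appendix C.

In Sections III-B to III-D we work on the tree with $p=p_*$. We fix $\theta\in(0,1)$ at which $W$ is differentiable, and write

$$
\alpha=W'(\theta)\in(0,1],\qquad b=1+\theta.
$$

A flipped bit has cost $-b$. We take $\epsilon$ small, depending on $\theta$; in particular, $3\alpha/4\le\mathrm E\,x_o\le2\alpha$. No constant will depend on $\theta$ or $\epsilon$.

### B. Messages indexed by the size of a coordinate

For an edge $(j,v)$, the *branch* $T_{j\to v}$ is the component of $j$ after $v$ is deleted. The $k$ variables of $\mathcal N_j\setminus\{v\}$ are the *children* of $j$.

**Lemma 4.** Almost surely, for every edge $(j,v)$ and $t\in[0,1]$, there is a unique $[0,1]$-valued vector $y$ on the variables of $T_{j\to v}\cup\{v\}$ such that $y_v=t$, $y$ is stationary throughout the branch, and $y-x$ is square summable. The function

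$$
\psi_{j\to v}(t)=f_{jv}(y)
$$

is nondecreasing. The functions belonging to disjoint branches are independent and identically distributed, and are independent of the costs outside those branches.

*Proof.* See Appendix B.

We call $y$ the solution *pinned at $t$*, and write $\psi$ for a generic message. Define also the nondecreasing function

$$
\phi_{i\to j}(t)=g_i+\epsilon t+\sum_{j'\in\mathcal N_i\setminus\{j\}}\psi_{j'\to i}(t). \tag{10}
$$

By uniqueness, restricting $x$ to a branch, or a pinned solution to a sub-branch, again gives a pinned solution. Hence

$$
f_{jv}(x)=\psi_{j\to v}(x_v),\qquad \nabla_iF(y)=\phi_{i\to j}(y_i)+f_{ji}(y). \tag{11}
$$

The second identity holds for $y=x$ and any edge $(j,i)$. It also holds for a pinned solution $y$ on $T_{j\to v}$ and any child $i$ of $j$.

**Lemma 5.** Let $0<s\le1$, and let $i$ range over the children of $j$. Then

$$
\psi_{j\to v}(\min(ks,1))\le\max_i\phi_{i\to j}(s)^+, \tag{12}
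$$

$$
\psi_{j\to v}(d_cs)\ge\min\Big(\frac s\epsilon,\ \min_i\phi_{i\to j}(s)\Big)\qquad\text{if } d_cs\le1. \tag{13}
$$

*Proof.* In each case let $y$ be the relevant pinned solution and $z=f_{jv}(y)$.

For (12), suppose $z>0$. Then $v$ is dominant, so some child has $y_i<s\le1$. Stationarity and (11) give $z\le\phi_{i\to j}(y_i)\le\phi_{i\to j}(s)$.

For (13), suppose $z<s/\epsilon$. If a child $i$ is dominant, then $y_i>s$ and $f_{ji}=-z$. Otherwise $r_j<s$, so the children sum to more than $ks$, and again some child has $y_i>s$ and $f_{ji}=-z$. Stationarity gives $\phi_{i\to j}(s)\le\phi_{i\to j}(y_i)\le z$. ∎

Let $H(s,z)=p_*\Pr(\psi(s)\le z)$. Apply (12) on the event that all $k$ children are flipped and all $k\ell$ messages entering them are at most $z$ at $s$. By independence, and since $k+1\le k\ell$,

$$
H\big(\min(ks,1),\,(\ell z-b+\epsilon)^+\big)\ge H(s,z)^{k\ell}. \tag{14}
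$$

Similarly, suppose $o$ is flipped and all its incoming messages are nonpositive at $s$. Then $x_o\le s$ implies $\nabla_oF(x)\le-b+\epsilon\le-1/2$. This rules out $x_o<s$, and for $s=1$ it gives $\nu_o\ge1/2$. As $\nu_o\ge0$ always,

$$
\Pr(x_o\ge s)\ge H(s,0)^{d_v},\qquad \mathrm E\,\nu_o\ge\tfrac12H(1,0)^{d_v}. \tag{15}
$$

### C. An upper bound on the gap

A typical branch strongly resists being held at a large multiple of the mean coordinate.

**Lemma 6.** For every $A>0$ and $\eta\in(0,1)$ there is $K\ge1$, depending only on $A$, $\eta$ and the degrees, with the following property. If $K\alpha\le1$, then $\Pr(\psi(K\alpha)<A)\le\eta$ for all sufficiently small $\epsilon$.

*Proof.* See Appendix D.

We now show that a large coordinate requires many disjoint branches to be atypical.

**Lemma 7.** There is a constant $K$ such that, if $t=K\alpha\le1$, then

$$
\Pr(x_o\ge s)\le\exp\Big(-\frac1D\Big(\frac s{2t}\Big)^{\kappa}\Big)+o(1) \tag{16}
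$$

as $\epsilon\to0$, uniformly in $s\in[t,1]$.

*Proof.* Take $K$ from Lemma 6, with $A=4D(d_v+2)$ and with $\eta$ defined by $D^22^{d_v}\sqrt\eta=1/(2e)$.

*Step 1: a union bound.* Let $S$ be a finite connected set of variables. A *boundary check* of $S$ is a check $j$ with exactly one neighbor $v$ in $S$. It is *soft* if $\psi_{j\to v}(t)<A$, and *stiff* otherwise.

The other checks meeting $S$ form a tree with $S$, in which each check has degree at least two. That tree has at most $2|S|-2$ edges. So $S$ has between $|S|$ and $d_v|S|$ boundary checks, and their branches are disjoint.

Call $S$ *exceptional* if it has at least $|S|/2$ soft boundary checks. At most $D^{2m}$ connected sets of size $m$ contain $o$. For $n\ge1$, the probability that $o$ lies in an exceptional set of size at least $n$ is therefore at most

$$
\sum_{m\ge n}D^{2m}\,2^{d_vm}\,\eta^{m/2}\le e^{-n}.
$$

*Step 2: a sufficient condition.* Call a check *strong* if $\tau_j(x)>1$. Suppose $x_v\ge t$ on $S$, and that there are weights $w_v\ge1$, $v\in S$, such that

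1. $\sum_{v\in S}w_v\le2D|S|$;
2. for every strong check meeting $S$, its dominant variable lies in $S$ and has weight at least the total weight of the check's other variables in $S$.

Then $S$ is exceptional. Indeed, stationarity gives $\sum_Sw_v\nabla_vF(x)\le0$. Expand this sum by (8). The terms $g_v+\epsilon x_v$, together with the checks that are not strong, contribute at least $-(2+d_v)\sum_Sw_v$. Each strong check contributes a nonnegative amount by condition 2. By (11), a stiff boundary check is strong and contributes at least $A$. Thus

$$
A\cdot\#\{\text{stiff boundary checks}\}\le2D(d_v+2)|S|,
$$

and at most $|S|/2$ boundary checks are stiff.

*Step 3: constructing the set.* Let $n=\lceil(s/2t)^\kappa/D\rceil$. By Lemma 2, with probability $1-o(1)$ we have $r_j\le t$ at every check containing a variable within distance $n$ of $o$. This is uniform in $s$, since $n$ is largest at $s=1$. Assume this event, and assume $x_o\ge s$. It suffices to find an exceptional set of size at least $n$ containing $o$. Let $S_0$ be the component of $o$ in $\{v:x_v\ge t\}$.

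*Case 1: $S_0$ contains a variable at distance $n$ from $o$.* Start with the variables on the shortest path from $o$ to that variable; they lie in $S_0$. Repeatedly add the dominant variable of every strong check meeting the current set, and call the result $S$. An added variable exceeds the variable that caused its addition by more than $\epsilon$. Chains of additions thus have length at most $1/\epsilon$, and $S$ is finite.

Give weight 1 to the path variables and weight 2 to the others. Condition 1 is clear. To check condition 2, orient the tree away from the path. Every added variable is dominant in its parent check. A check has either one parent variable or two parent variables on the path, so its parents have total weight at most 2.

If a strong check meeting $S$ has a dominant child, that child has weight 2 and is its only child in $S$. If instead a parent is dominant, no child is in $S$. The check then has another variable in $S$ only if both are path variables, of weight 1. Condition 2 follows.

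*Case 2: all of $S_0$ is at distance less than $n$ from $o$.* Take $S=S_0$ and $w_v=x_v/t$. Condition 2 follows from the definition of dominance.

Root the tree at $o$ and put $z=x+t$. For $v\in S$ and a child check $j$ of $v$, the bound $r_j\le t$ gives $z_v\le\sum_iz_i$, summed over the $k$ children of $j$. By convexity,

$$
z_v^\kappa\le k^{\kappa-1}\sum_iz_i^\kappa=\ell\sum_iz_i^\kappa.
$$

Let $\mathrm{ch}(v)$ be the set of all variables one generation below $v$. Summing over $\ell$ child checks of $v$ gives

$$
2z_v\le\sum_{i\in\mathrm{ch}(v)}z_i,\qquad z_v^\kappa\le\sum_{i\in\mathrm{ch}(v)}z_i^\kappa.
$$

Now sum over $v\in S$ and cancel. At most $D|S|$ of the children lie outside $S$, and each of them has $z_i<2t$. We obtain

$$
\sum_{v\in S}z_v\le2tD|S|,\qquad s^\kappa\le z_o^\kappa\le(2t)^\kappa D|S|.
$$

The first inequality gives condition 1 and the second gives $|S|\ge n$. ∎

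By stationarity, $\nu_o=0$ unless $x_o=1$. If $x_o=1$, no other variable is dominant in a check containing $o$, so $\nu_o\le2$. Taking $s=1$ in (16) and letting $\epsilon\to0$ yields

$$
W(\theta)\le2\exp(-c\,\alpha^{-\kappa})\qquad\text{if } K\alpha\le1. \tag{17}
$$

### D. A lower bound on the gap

We first show that, for small $\epsilon$,

$$
\Pr(x_o>\alpha/4)\ge c. \tag{18}
$$

If $K\alpha>1$, this follows from $3\alpha/4\le\mathrm E\,x_o\le\alpha/4+\Pr(x_o>\alpha/4)$. Otherwise, integrating (16) shows that $\mathrm E(x_o-JK\alpha)^+\le\alpha/4$ for a sufficiently large constant $J$ and small $\epsilon$. Then

$$
3\alpha/4\le\alpha/4+JK\alpha\Pr(x_o>\alpha/4)+\alpha/4,
$$

which proves (18).

Let $s=\alpha/4$ and fix a check $j$ containing $o$. Suppose $x_o>s$, and let $i\in\mathcal N_j$ have the largest coordinate. Then $x_i>s$ and $f_{ji}(x)\ge0$. Stationarity and (11) give $\phi_{i\to j}(s)\le0$. A union bound over $i\in\mathcal N_j$ now shows that $\Pr(\phi_{i\to j}(s)\le0)\ge c$ for each fixed edge. By (12), independence and monotonicity, $H(s,0)\ge c$.

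Apply (14) with $z=0$ a total of $R=\lceil\log_k(1/s)\rceil$ times. Since $(k\ell)^R\le k\ell\,s^{-\kappa}$,

$$
H(1,0)\ge H(s,0)^{(k\ell)^R}\ge\exp(-C\alpha^{-\kappa}).
$$

By (15) and Lemma 2,

$$
W(\theta)\ge\exp(-C\alpha^{-\kappa}). \tag{19}
$$

The exponents in (17) and (19) agree, and we can solve for $W$. Since $W(\theta)\le\theta$, (19) gives

$$
W'(\theta)\le C\Lambda(W(\theta))\le C\Lambda(\theta)
$$

for almost every $\theta\in(0,1)$. Hence (17) applies for almost every small $\theta$, and gives $W'\ge c\Lambda(W)\ge c\sqrt W$. Because $W$ is Lipschitz and positive for $\theta>0$, integration gives $W(\theta)\ge c\theta^2$. Substituting this back gives $W'(\theta)\ge c\Lambda(\theta)$. A second integration yields

$$
W(\theta)\asymp\theta\,\Lambda(\theta)\qquad\text{for all small }\theta>0. \tag{20}
$$

### E. Application to certified decoding

We return to finite codes. The following procedure uses a fractional LP solution to find a codeword and then to certify it.

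**Algorithm 1.** The input is a received word and a lower bound $d>0$ on the minimum distance.

1. **Decode.** Compute an LP solution $\lambda$.
2. **Round.** Round each coordinate of $\lambda$ to a nearest bit.
3. **Correct.** Run the LP decoder with the rounded word as its received word. If the output is not a codeword, declare failure. Otherwise call it $\hat{\mathbf c}$.
4. **Certify.** With the original costs, test whether
$$
\min\{\mathrm P(x):x\in\mathcal P,\ \|x-\hat{\mathbf c}\|_1\ge d\}>\mathrm P(\hat{\mathbf c}). \tag{21}
$$
If so, output $\hat{\mathbf c}$. Otherwise declare failure.

Since $\hat{\mathbf c}$ is binary, $\|x-\hat{\mathbf c}\|_1$ is affine on the unit cube. Thus (21) is the original LP with one more inequality. Every other codeword is feasible in it. Any output of the algorithm is therefore the unique ML codeword, whatever word was received.

### F. Statement of the main results

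**Theorem 1.** Let $3\le d_v<d_c$, and let $\Lambda$ be given by (1). There are $c,C,h_0>0$, depending only on the degrees, with the following property. For every good sequence of $(d_v,d_c)$-regular codes and every fixed $0<h\le h_0$, the following hold w.o.p. on the BSC with $p=p_*+h$.

- **(a)** $c\,h\Lambda(h)\,N\le\Delta\le C\,h\Lambda(h)\,N$.
- **(b)** Every $x\in\mathcal P$ with $\mathrm P(x)\le\mathrm P(\mathbf c)$ satisfies $\|x-\mathbf c\|_1\le C\Lambda(h)N$.
- **(c)** Every LP optimum satisfies $\|\lambda-\mathbf c\|_1\ge c\Lambda(h)N$.

*Proof.* By (9) and (20),

$$
c\,h\Lambda(h)\le u(p,0)\le u(p,h)\le C\,h\Lambda(h),\qquad u(p,-2h/p_*)=0.
$$

Part (a) follows from (6) and concentration. If $x\in\mathcal P$ and $\mathrm P(x)\le0$, then (5) gives $h\|x\|_1\le NU_N(h)$, which proves (b). Finally, (5) gives

$$
\Delta-\frac{2h}{p_*}\|\lambda\|_1\le NU_N(-2h/p_*).
$$

By concentration and (a), the right side is at most $\Delta/2$ w.o.p. Then $\|\lambda\|_1\ge p_*\Delta/(4h)$, which proves (c). ∎

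**Theorem 2.** Let $3\le d_v<d_c$. Consider a good sequence of $(d_v,d_c)$-regular codes with minimum distance at least $\omega N$, where $\omega>0$ is fixed; for example, $\omega=\sigma$. There is $h_1>0$ such that, on the BSC with any fixed $p\le p_*+h_1$, Algorithm 1 with $d=\omega N$ w.o.p. outputs the transmitted codeword and certifies that it is the unique ML codeword.

*Proof.* Choose $h_1\le h_0$ with $C\Lambda(h_1)<\min(\omega,\sigma'/2)$. Removing channel errors only increases $\mathrm P$ on $\mathcal P$. The event in Theorem 1(b) for $h=h_1$ therefore holds w.o.p. at every $p\le p_*+h_1$.

On this event, rounding leaves at most $2\|\lambda\|_1<\sigma'N$ errors, and step 3 corrects them by Lemma 1. On the same event, every $x\in\mathcal P$ with $\|x\|_1\ge\omega N$ has positive cost, so (21) holds. ∎

## IV. Examples and Discussion

The exponent $1/\kappa$ is explicit, although we have no formula for $p_*$. For the $(3,4)$-regular ensemble studied in [2], it is $\log3/\log6\approx0.613$. For the $(3,6)$-regular ensemble, it is $\log5/\log10\approx0.699$. The theorems have several further consequences.

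- **The range of the AMLC.** Let $\delta=aN$, with $a>0$ small and costs normalized as in Section II. By Theorem 1(a) and monotonicity in $p$, the transmitted codeword is accepted w.o.p. if $p-p_*\le c\,a(\log(1/a))^{1/\kappa}$. It is rejected w.o.p. if $p-p_*\ge C\,a(\log(1/a))^{1/\kappa}$. Any gap $\delta=o(N)$ leaves the acceptance threshold at $p_*$.

- **The support jumps, although the distance does not.** Above $p_*$, the LP solution w.o.p. differs from $\mathbf c$ in more than $\sigma N$ coordinates. At most $C\Lambda(h)N$ of these differences equal 1. The proportion of fractional coordinates thus jumps at the threshold, while the bit error rate after rounding tends to zero as $h\downarrow0$.

- **The range of the exact certificate.** For small $\omega$, parts (b) and (c) show that the test (21) accepts $\mathbf c$ up to, and not beyond, $p-p_*=\exp(-\Theta(\omega^{-\kappa}))$. A sublinear distance bound gives no gain in threshold.

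- **Tightening the relaxation.** On good sequences that also meet the hypotheses of [6], all redundant checks together leave the threshold unchanged. The single inequality in (21), which depends on the candidate codeword, raises it.

These results are asymptotic, with $N\to\infty$ taken before $h\downarrow0$. The values of $h_0$ and $h_1$ supplied by the proofs are extremely small, and we claim no practical gain over belief propagation. Algorithm 1 takes the distance bound as an input and does not verify it. For a randomly drawn code, the bound $\sigma N$ is valid with probability $1-o(1)$.

## V. Conclusion

For good sequences of regular LDPC codes on the BSC, the LP solution leaves the transmitted codeword continuously at the threshold, at the rate $(\log(1/h))^{-1/\kappa}$. The mechanism is that a coordinate can exceed the mean by a factor $s$ with probability $\exp(-\Theta(s^\kappa))$. These rare coordinates reach the boundary of the unit cube while the typical ones are still small. This fixes the proximity gap that the AMLC needs, and allows an exact certificate above the LP threshold. The upper bound on the gap uses bounded log-likelihood ratios, and the corresponding rate on the Gaussian channel is left open.

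## Appendix A: Proof of Lemma 1

Let $n(t)=|\{i:x_i>t\}|$ and $Q(t)=\sum_i(x_i-t)^+$, so that $Q'=-n$ almost everywhere. For $t\ge1/\sigma$ we have $n(t)\le\sigma N$. Put $y=(x-t)^+$. Integrating (G2) over the level sets of $y$ gives

$$
\sum_j\max_{i\in\mathcal N_j}y_i\ge\beta Q(t).
$$

At a check where this maximum is positive, the cone inequality gives

$$
2\max_{\mathcal N_j}y_i\le\sum_{\mathcal N_j}x_i\le\sum_{\mathcal N_j}y_i+d_ct.
$$

There are at most $d_vn(t)$ such checks. Summing over them gives $(2\beta-d_v)Q(t)\le d_vd_c\,t\,n(t)$, that is, $aQ\le-tQ'$. So $t^aQ(t)$ is nonincreasing for $t\ge1/\sigma$. Since $Q(1/\sigma)\le N$, (4) follows.

Choose $T$ with $(\sigma T)^{-a}=1/8$, and set $\sigma'=1/(4T)$. If the error set $E$ has size at most $\sigma'N$, then $\sum_Ex_i\le T|E|+N/8<N/2$. Hence $\mathrm P(x)>0$. By scaling, this holds for every nonzero $x\in\mathcal K$. ∎

## Appendix B: Proofs of Lemmas 2 and 4

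*A contraction.* On the unit cube, the last term of (7) is $\|(Mx)^+\|_2^2/(2\epsilon)$, where $M$ is the matrix of the cone inequalities. Its absolute row and column sums are $d_c$ and $d_vd_c$. Put $L=\epsilon+d_vd_c^2/\epsilon$. On a finite graph or on the tree, for vectors $y,y'$ in the cube with $y-y'$ square summable,

$$
\langle\nabla F(y)-\nabla F(y'),y-y'\rangle\ge\epsilon\|y-y'\|_2^2,\qquad \|\nabla F(y)-\nabla F(y')\|_2\le L\|y-y'\|_2.
$$

Let $\Phi(y)$ be the coordinatewise projection of $y-\epsilon L^{-2}\nabla F(y)$ onto $[0,1]$. Then

$$
\|\Phi(y)-\Phi(y')\|_2\le\rho\|y-y'\|_2,\qquad \rho=\sqrt{1-\epsilon^2/L^2}<1. \tag{22}
$$

Stationarity at $i$ is equivalent to $\Phi_i(y)=y_i$.

*Proof of Lemma 2.* Let $x^{(n)}=\Phi^n(\mathbf 0)$. Its $i$th coordinate depends only on the radius-$n$ neighborhood of $i$. On a finite graph, let $x^*$ minimize $F$. By (22), both $\|x^{(n)}-x^*\|_2^2$ and $\|x^{(n+1)}-x^{(n)}\|_2^2$ are at most $\rho^{2n}N$.

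Averaging over variables and using (G1) gives $\mathrm E(x_o^{(n+1)}-x_o^{(n)})^2\le\rho^{2n}$ on the tree. The iterates there converge almost surely, coordinatewise, to a fixed point $x$.

For fixed $\epsilon$, each of $x_i$, $\nu_i$ and $r_j^2$ is a Lipschitz function of finitely many nearby coordinates. Approximating by $x^{(n)}$ shows that their expected averages at $x^*$ converge, as $N\to\infty$, to their expectations on the tree.

It remains to remove the regularization. Since $F(x^*)\le0$ and $|g_i|\le2$, we have $\sum_jr_j(x^*)^2\le4\epsilon N$. This proves $\mathrm E\,r_j^2\to0$.

Fix an integer $m\ge1$, and let $S$ be the set of variables in checks with $r_j(x^*)>2^{-m}$. Then $|S|\le4^{m+1}d_c\epsilon N$. Define

$$
z_i=2^{-\min(m,\operatorname{dist}(i,S))}.
$$

Within a check, the entries of $z$ differ by a factor of at most two. As $k\ge3$, the vector $z$ satisfies each cone inequality at $j$ with slack at least $\min_{\mathcal N_j}z_i$, which is at least $r_j(x^*)$. Hence $x'=\min(x^*+z,1)$ lies in $\mathcal B$, and

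$$
\|x'-x^*\|_1\le2^{-m}N+(d_vd_c)^m|S|.
$$

Let $m$ grow slowly as $\epsilon\to0$. The right side is then $o(1)N$, uniformly in the graph and the costs. Thus $-\langle g,x^*\rangle\le N(U_N(\theta)+o(1))$.

Let $V=F(x^*)-\langle g,x^*\rangle\ge0$. Evaluating $F$ at a maximizer of (5) gives $-\langle g,x^*\rangle-V\ge N(U_N(\theta)-\epsilon/2)$. It follows that $V=o(1)N$ and $-\langle g,x^*\rangle=N(U_N(\theta)+o(1))$. The nonlinear part of $F$ is homogeneous of degree two, so Euler's identity gives

$$
\frac1N\sum_i\nu_i=\frac{-\langle g,x^*\rangle-2V}{N}=U_N(\theta)+o(1).
$$

Take expectations, let $N\to\infty$, and then let $\epsilon\to0$. This shows that $u$ exists and equals $\lim_{\epsilon\to0}\mathrm E\,\nu_o$, which is defined on the tree alone.

Finally, using $x'$ in (5) at any other shift $\theta'$ gives

$$
U_N(\theta')\ge U_N(\theta)+(\theta'-\theta)\|x^*\|_1/N-o(1).
$$

Every limit point of $\mathrm E\,x_o$ is therefore a subgradient of $u(p,\cdot)$ at $\theta$. ∎

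*Proof of Lemma 4.* The updates $\Phi_i$ inside a branch involve only the branch and $v$. Extending two vectors identically elsewhere, (22) gives

$$
\|\Phi(y)-\Phi(y')\|\le\rho\big(\|y-y'\|+|y_v-y_v'|\big), \tag{23}
$$

where $\|\cdot\|$ is the $\ell_2$ norm on the branch. The $[0,1]$-valued vectors at finite distance from $x$ form a complete metric space. With $y_v=t$ fixed, the update maps this space into itself, by (23) with $y'=x$, and it is a contraction. This proves existence and uniqueness. The solution is measurable in the costs, being a limit of iterates.

Let $y,y'$ be pinned at $t,t'$. Use the monotonicity of the gradient for the terms of $F$ that belong to the branch:

$$
\big(\psi_{j\to v}(t)-\psi_{j\to v}(t')\big)(t-t')+\sum_{i\in T_{j\to v}}\big(\nabla_iF(y)-\nabla_iF(y')\big)(y_i-y_i')\ge0.
$$

The series converges absolutely, and each of its terms is nonpositive by stationarity. Hence $\psi_{j\to v}$ is nondecreasing.

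For independence, take two cost vectors which agree on the branch and for which the iterates $x^{(n)}$ converge. Let $e_n$ be the distance on the branch between their $n$th iterates. Then $e_0=0$, and (23) gives $e_{n+1}\le\rho(e_n+1)$. By Fatou's lemma, the two limits are within $\rho/(1-\rho)$ on the branch. They define the same metric space, and hence the same pinned solutions.

By Fubini's theorem, $\psi_{j\to v}$ is thus almost surely a function of the costs in its own branch. Equality of the distributions follows from the symmetry of the tree. ∎

## Appendix C: Proof of Lemma 3

Write $u_N(p,\theta)=\mathrm E\,U_N(\theta)$. Coupling the channels shows that $u_N$, and hence $u$, is nondecreasing and 2-Lipschitz in $p$. Lemma 1 gives $u(p,0)=0$ for $p<\sigma'$. Thus $p_*>0$, and $W(0)=0$ by continuity.

As in [5], the vector equal to $1$ on flipped bits and $1/k$ elsewhere lies in $\mathcal B$. It gives $u(p,0)\ge p-(1-p)/k$, so $p_*\le1/d_c$.

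*The first inequality in (9).* Let $p<p'<1/2$ and $q=(p'-p)/(1-p)\in[p'-p,1/2]$. Obtain costs $\gamma'$ at noise $p'$ by resetting each $\gamma_i$ to $-1$ independently with probability $q$. Then $\mathrm E[-\gamma_i'\mid\gamma]=q-(1-q)\gamma_i$. Jensen's inequality gives

$$
u(p',0)\ge(1-q)\,u\Big(p,\frac q{1-q}\Big)\ge\tfrac12u(p,p'-p). \tag{24}
$$

*The second inequality in (9).* The function $u_N$ is polynomial in $p$ and piecewise linear in $\theta$, with breakpoints in a finite set independent of $p$. Away from this set, $\partial_\theta u_N=\mathrm E\|x\|_1/N$, where $x$ is any maximizer in (5). Changing $\gamma_i$ from $-1$ to $1$ lowers $NU_N$ by at most $2x_i$. Therefore

$$
\partial_pu_N\le\frac2N\sum_i\mathrm E[x_i\mid\gamma_i=-1]\le\frac2p\,\partial_\theta u_N.
$$

So $u_N(p_*+s,\theta+2(h-s)/p_*)$ is nonincreasing in $s\in[0,h]$, which gives the inequality. It also gives $W(2h/p_*)\ge u(p_*+h,0)>0$, so $W(\theta)>0$ for every $\theta>0$.

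*The threshold.* For $p>p_*$, (6) and concentration give $\Delta=\Omega(N)$ w.o.p. For $p<p_*$, put $\theta=p_*-p$. Then $u(p,\theta)=0$ by (24). Choose $T$ with $(\sigma T)^{-a}=\theta/4$. We have $U_N(\theta)<\theta/(2T)$ w.o.p.

On this event, let $x\in\mathcal K$ with $\|x\|_1=N$. Split $x$ into $\min(x,T)\in T\mathcal B$ and $(x-T)^+$. Lemma 1 gives

$$
\theta N-\mathrm P(x)\le TNU_N(\theta)+2(\sigma T)^{-a}N<\theta N.
$$

Every nonzero vector of $\mathcal K$ thus has positive cost, and the decoder succeeds. ∎

## Appendix D: Proof of Lemma 6

Let $z_*=b/(\ell-1)\le2$, the fixed point of $z\mapsto\ell z-b$. We show that messages are rarely much below $z_*$, and that the correctly received bits then drive them upward.

*An auxiliary recursion.* Set $Z^{(0)}_{j\to v}=0$ and

$$
Z^{(r+1)}_{j\to v}=\min_{i\in\mathcal N_j\setminus\{v\}}\Big(\gamma_i+1+\sum_{j'\in\mathcal N_i\setminus\{j\}}Z^{(r)}_{j'\to i}\Big).
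$$

These are nonnegative even integers, bounded for each $r$. The probabilities $q_r=\Pr(Z^{(r)}=0)$ satisfy $q_{r+1}\le kp_*q_r^\ell$. Since $kp_*\le k/d_c<1$, they decay doubly exponentially. Hence $Z^{(2r)}\ge2\ell^r$ except with probability at most $(k\ell)^rq_r$, which tends to zero.

Choose $R\ge1$ with $\Pr(Z^{(R)}<A+1)\le\eta/2$. Put $\zeta=\eta(k\ell)^{-R}/2$, and choose $m$ with $(3/2)^m\zeta\ge2$. Define

$$
K_0=2(p_*\zeta)^{-d_v(k\ell)^m},\qquad K=K_0\max(k^m,d_c^R),\qquad s=K_0\alpha.
$$

The hypothesis $K\alpha\le1$ ensures that all arguments of messages below lie in $(0,1]$.

*Messages are rarely below $z_*-\zeta$.* Let $z_0=z_*-\zeta$ and $z_{r+1}=(\ell z_r-b+\epsilon)^+$. For $\epsilon\le\zeta/2$, induction gives $z_r\le(z_*-(3/2)^r\zeta)^+$, so $z_m=0$. Apply (14) $m$ times, then (15) and Markov's inequality:

$$
H(s,z_*-\zeta)^{d_v(k\ell)^m}\le\Pr(x_o\ge k^ms)\le\frac{2\alpha}{s}=\frac2{K_0}.
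$$

Thus $\Pr(\psi(s)\le z_*-\zeta)\le\zeta$.

*Amplification.* Fix an edge, and consider the $(k\ell)^R$ messages $R$ generations below it. With probability at least $1-\eta/2$, all of them exceed $z_*-\zeta$ at $s$. Take $\epsilon$ so small that $s/\epsilon$ exceeds every possible value of $2+Z^{(r)}$, $r\le R$.

Since $g_i=-b+(\gamma_i+1)$, induction using (10) and (13) shows, on this event, that

$$
\psi(d_c^rs)\ge z_*-\ell^r\zeta+Z^{(r)}
$$

on every edge $R-r$ generations below the fixed one. Take $r=R$ and use $\ell^R\zeta\le1$. With probability at least $1-\eta$, we get $\psi(K\alpha)\ge\psi(d_c^Rs)\ge A$. ∎
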